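# When minimal cut-generating functions are strongly minimal: exact criteria for planar, finite-Helly and quadratic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^q$ be a nonempty closed set with $0\notin S$. Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick gave sufficient conditions for a minimal cut-generating function to be strongly minimal, that is, to represent a maximal $S$-free set. For three classes of sets $S$, we determine exactly when all minimal cut-generating functions have this property. If $q\le2$, or if all maximal $S$-free sets are polyhedra (for instance, if $S$ has finite Helly number), a margin condition on separating hyperplanes is necessary and sufficient. If $S$ is defined by one quadratic inequality, the margin condition is no longer necessary, and the answer can be read off the coefficients. We also show that the property is coNP-hard to decide for finite unions of polyhedra, and that one of the earlier sufficient conditions needs an additional assumption.

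**Keywords:** Integer programming; Convex analysis; Cut-generating functions; $S$-free sets; Helly number; Quadratic constraints

## 1 Introduction

### 1.1 The problem, examples

Fix a nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$. A *cut-generating function* (CGF) will mean a sublinear function $\rho:\mathbb R^q\to\mathbb R$ with $\rho\ge1$ on $S$. For every matrix $R=[r_1,\dots,r_n]$, it yields the inequality $\sum_j\rho(r_j)x_j\ge1$, which separates $0$ from $\{x\in\mathbb R^n_+:Rx\in S\}$.

We follow the terminology of [CCDLM2013, CCDLM2015]. An *$S$-free set* is a closed convex neighborhood of $0$ whose interior misses $S$. By Zorn's lemma, each one lies in a maximal one. A CGF $\rho$ *represents* the $S$-free set $V(\rho):=\{r:\rho(r)\le1\}$. An $S$-free set $V$ has a largest representation, its gauge $\gamma_V$, and a smallest one, $\mu_V$ [BCZ2011].

A CGF $\rho$ is *minimal* if no other CGF lies below it. It is *strongly minimal* if every CGF $\rho'\le\gamma_{V(\rho)}$ satisfies $\rho'\ge\rho$. We use the following fact [CCDLM2013, (15) and Theorem 3]:

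> A minimal CGF $\rho$ equals $\mu_{V(\rho)}$. It is strongly minimal if and only if $V(\rho)$ is a maximal $S$-free set.

Cuts are usually built from maximal $S$-free sets, so one would like to know when this produces all minimal CGFs.

*Example 1 (A disjunction).* For $S=\{r\in\mathbb R^2:r^1\ge1\text{ or }r^2\ge1\}$, the only maximal $S$-free set is $\{r:r^1\le1,\ r^2\le1\}$. The CGF $\max\{2r^1,2r^2\}$ represents a smaller set. It is nevertheless minimal, because of the points $(1,-k)$ and $(-k,1)$ of $S$ (see Lemma 1). □

### 1.2 Regular sets and the margin condition

**Definition 1 (Regularity).** *The set $S$ is* regular *if every minimal CGF for $S$ is strongly minimal.*

Write $\hat S:=\overline{\operatorname{conv}}\,S$, and let $C_\infty$ denote the recession cone of a closed convex set $C$. Suppose that $0\in\hat S$. Regularity is known when $S$ consists of the points of $\mathbb Z^q-b$ in a rational polyhedron [DW2010, BCCZ2010]; the finite case goes back to [J1981].

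The closest earlier result is [CCDLM2013, Theorem 4]. Still assuming $0\in\hat S$, it asserts that a minimal $\mu_V$ is strongly minimal in each of the following cases, where $L$ is the lineality space of $V$:

- (H1) $V_\infty\cap\hat S_\infty=\{0\}$;
- (H2) $V_\infty\cap\hat S_\infty\subset L$, and $\hat S$ is the sum of $\hat S_\infty$ and a bounded set.

These conditions come with no converse. We replace them by the following one.

**Definition 2 (Margin condition).** *The set $S$ satisfies the* margin condition *if, for every open polyhedron $N\ni0$ and every $a\in\mathbb R^q$ with $a^\top s\ge1$ on $S\cap N$, there is $\varepsilon>0$ such that*
$$a^\top s\ \ge\ \varepsilon\operatorname{dist}(s,\mathbb R^q\setminus N)\qquad\text{for all }s\in S\cap N .$$

We allow $N=\mathbb R^q$, with $\operatorname{dist}(s,\emptyset)=+\infty$. For this $N$, the condition says exactly that $0\in\hat S$. In Example 1, it fails for $N=\{r:r^2<1\}$ and $a=(1,0)$.

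### 1.3 Goals and outline of the paper

Section 2 collects tools valid for every $S$. They recover case (H1), and case (H2) when $\hat S_\infty+L$ is closed. An example shows that (H2) alone does not suffice.

Section 3 proves that regularity is equivalent to the margin condition if $q\le2$ or if all maximal $S$-free sets are polyhedra (Theorem 1). The main step is necessity: from any violation, we construct a minimal CGF for the given set $S$ that is not strongly minimal. We then make the criterion explicit for finite unions of rational mixed-integer linear sets, and prove the hardness result.

Section 4 determines which sets defined by one quadratic inequality are regular, in every dimension (Theorem 3). Some of them are regular although they violate the margin condition. We do not obtain a criterion for arbitrary closed sets when $q\ge3$.

## 2 Minimal CGFs and their extreme points

### 2.1 Admissible sets and exposing sequences

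A finite sublinear function is the support function $\sigma_G$ of a unique nonempty compact convex set $G$. For $V=V(\sigma_G)$, we have
$$V=G^\circ,\qquad V^\circ=[0,1]G,\qquad V_\infty=\{u:\sigma_G(u)\le0\},$$
where $^\circ$ denotes the polar. Define the *cap*
$$G(s):=\{d\in G:d^\top s\ge1\}.$$
A compact convex set $G$ is *admissible* if $G(s)\neq\emptyset$ for all $s\in S$. Thus the minimal CGFs are the support functions of the inclusion-minimal admissible sets.

A sequence $(s_k)$ in $S$ *exposes* a point $a$ in an admissible set $G$ if
$$\max\{\|d-a\|:d\in G(s_k)\}\to0 .$$
This notion and the proof of (c) below are adapted from the maximality criterion of Muñoz, Paat and Serrano [MPS2025, Theorem 1.4]. For another approach to the minimality of CGFs, through recessive sets, see [Z2023].

**Lemma 1.** *Let $G$ be admissible.*

*(a) If a sequence exposes $a$ in $G$, then every admissible $G'\subset G$ contains $a$, and the same sequence exposes $a$ in $G'$.*

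*(b) Let $G=\operatorname{conv}(\{a\}\cup D)$ with $D$ finite. If $s_k\in S$, $a^\top s_k\ge1$ and $d^\top s_k/a^\top s_k\to-\infty$ for all $d\in D$, then $(s_k)$ exposes $a$.*

*(c) Let $B\subset G$ be compact, possibly empty. Among the admissible sets lying between $B$ and $G$ there is a minimal one. If $G'$ is such a minimal set, every extreme point of $G'$ outside $B$ is exposed in $G'$ by a sequence.*

*Proof.* (a) We have $\emptyset\ne G'(s_k)\subset G(s_k)$, and $G'$ is closed.

(b) In a convex combination belonging to $G(s_k)$, the total weight of $D$ must tend to $0$.

(c) By compactness of the caps, the intersection of a chain of admissible sets is admissible, so Zorn's lemma applies. Let $a\notin B$ be extreme in $G'$. The compact set
$$\operatorname{conv}\big(B\cup\{d\in G':\|d-a\|\ge1/k\}\big)$$
does not contain $a$, so it is not admissible. Its cap at some $s_k\in S$ is therefore empty. Hence $G'(s_k)$ lies within distance $1/k$ of $a$. □

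In particular, an admissible set is minimal if and only if each of its extreme points is exposed by a sequence.

### 2.2 Two kinds of extreme points

**Lemma 2.** *Let $\rho=\sigma_G$ be a minimal CGF, let $V=V(\rho)$, and let $W\supset V$ be $S$-free.*

*(a) $W_\infty=V_\infty$.*

*(b) Let $a$ be an extreme point of $G$. Either $a$ is a limit of extreme points of $W^\circ$, or there is a sequence $(s_k)$ in $S$ such that*
$$\sup\Big\{\frac{d^\top s_k}{\rho(s_k)}:\ d\in G,\ \|d-a\|\ge\eta\Big\}\longrightarrow-\infty\qquad\text{for every }\eta>0. \tag{1}$$

*(c) If $W\ne V$, then some $a\in G\setminus W^\circ$ satisfies (1). Moreover $0\notin G$, the cone $V_\infty$ has nonempty interior, and $\operatorname{cone}G=(V_\infty)^\circ$.*

*(d) If $W$ is a polyhedron, then $G$ is a polytope.*

Here $\sup\emptyset=-\infty$. Part (a) is [CCDLM2013, Theorem 5]; we include a short proof.

*Proof.* For $s\in S$ we have $\sigma_{W^\circ}(s)=\gamma_W(s)\ge1$. Since $W^\circ\subset[0,1]G$, some extreme point $w$ of $W^\circ$ therefore satisfies
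$$w=td,\qquad d\in G(s),\qquad 1/\rho(s)\le t\le1. \tag{2}$$

(a) Let $u\in W_\infty$. In (2) we have $w^\top u\le0$, hence $d^\top u\le0$. So $\{d\in G:d^\top u\le0\}$ is admissible, and it equals $G$ by minimality. Thus $u\in V_\infty$. The other inclusion is clear.

(b) Let $(s_k)$ expose $a$. If $\rho(s_k)\to1$ along a subsequence, the corresponding points $w$ of (2) tend to $a$.

Otherwise we may assume $\rho(s_k)\ge1+\delta$ for some $\delta>0$. Choose $m_k\in G$ with $m_k^\top s_k=\rho(s_k)$; then $m_k\to a$. Fix $\eta>0$ and $t\in(0,1)$. For large $k$ and all $d\in G$ with $\|d-a\|\ge\eta$, the point $(1-t)m_k+td$ is at distance at least $t\eta/2$ from $a$, and so lies outside $G(s_k)$. Thus $(1-t)\rho(s_k)+t\,d^\top s_k<1$, which gives
$$\frac{d^\top s_k}{\rho(s_k)}<1-\frac{\delta}{(1+\delta)t}.$$
As $t$ can be arbitrarily small, (1) follows.

(c) Since $W\not\subset G^\circ$, some extreme point $a$ of $G$ lies outside $W^\circ$. It is nonzero, and it satisfies (1) by (b). Whenever a nonzero point satisfies (1), we have $0\notin G$. In that case $\rho$ takes a negative value, so $V_\infty$ has interior points. Also $\operatorname{cone}G$ is closed, so it is the polar of $V_\infty$.

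(d) The polytope $W^\circ$ has finitely many extreme points, so by (b) it suffices to count the nonzero points satisfying (1). If there is one, then as in (c) we have $\operatorname{cone}G=(V_\infty)^\circ=(W_\infty)^\circ$. This cone is generated by a finite set $D\subset G$. For each $s\in S$, some $d\in D$ has $d^\top s>0$. Hence every point satisfying (1) belongs to $D$. □

### 2.3 The conditions (H1) and (H2)

Suppose that $0\in\hat S$, that $\sigma_G$ is minimal, and that $V=G^\circ$ is not maximal. Take $a$ and $(s_k)$ from Lemma 2(c). No CGF is linear, so $G\ne\{a\}$, and $d^\top s_k\to-\infty$ for all $d\in G\setminus\{a\}$.

Since $G\subset L^\perp$, both $s_k$ and its projection onto $L^\perp$ tend to infinity. Along a subsequence, their directions converge to unit vectors $v$ and $v'$, both in $V_\infty$. As $v\in\hat S_\infty$, condition (H1) fails.

If (H2) holds, then $v'\in\operatorname{cl}(\hat S_\infty+L)$. If moreover $\hat S_\infty+L$ is closed, then $v'\in(V_\infty\cap\hat S_\infty)+L=L$, which contradicts $v'\in L^\perp$.

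This proves the earlier theorem under (H1), and under (H2) when $\hat S_\infty+L$ is closed, for instance when $\hat S_\infty$ is polyhedral. The closedness assumption cannot simply be omitted.

*Example 2 ((H2) is not sufficient).* Let $C=\{r\in\mathbb R^3:r^1,r^3\ge0,\ (r^2)^2\le r^1r^3\}$ and
$$S=\big((1,0,0)+C\big)\cup\{(0,1,0),(-4,-2,0)\},\qquad \rho(r)=\max\{2r^1,\ r^2,\ \tfrac12(r^2-r^1)\}.$$
The set $\hat S$ is the sum of $C$ and a triangle containing $0$. For $V=V(\rho)$ we have $V_\infty\cap C=\mathbb R_+(0,0,1)\subset L$, so (H2) holds.

The three linear forms in $\rho$ are exposed, respectively, by $(2,-k,k^2)$ and by the constant sequences $(0,1,0)$ and $(-4,-2,0)$. Hence $\rho$ is minimal. However, replacing $2r^1$ by $r^1$ gives a strictly larger $S$-free set. □

## 3 The margin condition

### 3.1 The criterion

**Theorem 1 (Regular ⇔ margin).** *Suppose that $q\le2$, or that every maximal $S$-free set is a polyhedron. The following are equivalent.*

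*(i) $S$ is regular.*

*(ii) $S$ satisfies the margin condition.*

*(iii) For every CGF $\rho$ and every matrix $[r_1,\dots,r_n]$, some maximal $S$-free set $V$ satisfies $\mu_V(r_j)\le\rho(r_j)$ for all $j$.*

The proof rests on two propositions. The first holds for every $S$.

**Proposition 1.** *Under the margin condition, a minimal CGF $\rho$ is strongly minimal whenever $V(\rho)_\infty$ is polyhedral.*

*Proof.* Let $\rho=\sigma_G$, and suppose that $V(\rho)$ is not maximal. Take $a$ and $(s_k)$ from Lemma 2(c). The polyhedral cone $\operatorname{cone}G$ is generated by $a$ and some $d_1,\dots,d_m\in G\setminus\{a\}$, with $m\ge0$.

Since $0\notin G$, some linear form maps $G$ into an interval $[1,\kappa]$. Each point of $G$ is therefore a nonnegative combination of the generators with total weight at most $\kappa$. Hence
$$\rho(r)\le\kappa\max\{0,\ a^\top r,\ d_1^\top r,\dots,d_m^\top r\}.$$
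Put $N=\{r:\kappa d_i^\top r<1,\ i=1,\dots,m\}$. Then $\kappa a^\top s\ge1$ on $S\cap N$. By (1), we have $s_k\in N$ for large $k$, and $\operatorname{dist}(s_k,\mathbb R^q\setminus N)/\rho(s_k)\to+\infty$. Since $a^\top s_k\le\rho(s_k)$, the pair $(N,\kappa a)$ violates the margin condition. □

For the converse, a violation provides a facet that cannot be tilted. We want to push this facet inward while keeping minimality. The difficulty is that the push may cut off the points of $S$ that block the other facets. We therefore choose the other facets in stages, so that their blocking points stay away from the facet to be moved.

**Proposition 2.** *Suppose that $q\le2$, or that every maximal $S$-free set is a polyhedron. If the margin condition fails, there is a polytope $G'$ such that $\sigma_{G'}$ is a minimal CGF and is not strongly minimal.*

*Proof.* **Step 1: a starting polytope.** Let $N=\{r:d_i^\top r<1,\ i=1,\dots,m\}$, with all $d_i\neq0$, and $a$ violate the margin condition. For $s\in N$ we have $1-d_i^\top s\ge\|d_i\|\operatorname{dist}(s,\mathbb R^q\setminus N)$. So there are points $s_k\in S$ with
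$$a^\top s_k\ge1,\qquad d_i^\top s_k/a^\top s_k\to-\infty\quad(i=1,\dots,m). \tag{3}$$
The polytope $G_0=\operatorname{conv}\{a,d_1,\dots,d_m\}$ is admissible. The limit in (3) holds with $d_i$ replaced by any point of $G_0\setminus\{a\}$. In particular $0\notin G_0$.

If $q\le2$, we can arrange that $m\le1$. Indeed, the pointed cone $\operatorname{cone}G_0$ is then generated by at most two of the vectors $a,d_i$. One of them is $a$, because (3) gives $a\notin\operatorname{cone}\{d_1,\dots,d_m\}$. If $m\ge1$, we thus have $G_0\subset\operatorname{conv}\{0,\kappa a,\kappa d_1\}$ for some $\kappa\ge1$, after renumbering. We replace $G_0$ by the admissible segment $[\kappa a,\kappa d_1]$, and rename its endpoints $a,d_1$.

In all cases, we finally double $a$ and the $d_i$. This preserves (3) and gives
$$\sigma_{G_0}\ge2\quad\text{on }S. \tag{4}$$

**Step 2: shrinking in stages.** For $j\ge1$, put $B_j=(1-2^{-j})a+2^{-j}G_0$. These sets decrease to $\{a\}$. By Lemma 1(c), we can choose $G_j$ inductively, minimal among the admissible sets lying between $B_j$ and $G_{j-1}$. Let $E_j$ be the set of extreme points of $G_j$ outside $B_j$, and put
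$$E=\bigcup_{j\ge1}E_j,\qquad G_*=\bigcap_{j\ge1}G_j .$$
The set $G_*$ is admissible.

Each $e\in E_j$ is exposed in $G_j$ by a sequence $(t^e_k)$ in $S$. By Lemma 1(a), $e$ lies in $G_*$ and is exposed there by the same sequence. Being extreme in $G_j$, it is extreme in $G_*$. Also, $(s_k)$ exposes $a$ in $G_0$ by Lemma 1(b), hence in $G_*$.

Since $G_j=\operatorname{conv}(B_j\cup E_j)$ and $B_j$ shrinks to $a$, we have $G_*=\overline{\operatorname{conv}}(\{a\}\cup E)$. By Lemma 1(a), $G_*$ is therefore a minimal admissible set.

Moreover, $G_*$ is a polytope. If $q\le2$, it lies in a segment. Otherwise, apply Lemma 2(d) with a maximal $S$-free set $W\supset G_*^\circ$. Thus $E$ is finite.

**Step 3: a uniform gap.** Let $e\in E_j$. For large $k$, the cap $G_j(t^e_k)$ misses $B_j$. With (4), this gives
$$1>\sigma_{B_j}(t^e_k)\ge(1-2^{-j})\,a^\top t_k^e+2\cdot2^{-j},$$
so $a^\top t^e_k<1-2^{-j}$. As $E$ is finite, there is $\theta\in(0,1)$ such that $a^\top t_k^e\le1-\theta$ for all $e\in E$ and all large $k$. Setting $a'=(1+\theta)a$, this inequality can be written
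$$a'^\top t^e_k-1\le\theta\,(a^\top t^e_k-1). \tag{5}$$

**Step 4: moving the facet.** Let $G'=\operatorname{conv}(\{a'\}\cup E)$. It is admissible, because $G_*$ is and because $a^\top s\ge1$ implies $a'^\top s\ge1$. Since $E\subset G_0\setminus\{a\}$, Lemma 1(b) shows that $(s_k)$ exposes $a'$ in $G'$.

Fix $e\in E$, and take any convex combinations
$$g_k=\alpha_ka'+\sum_{f\in E}\alpha_{k,f}f\ \in\ G'(t_k^e).$$
By (5), for large $k$,
$$0\le\theta\alpha_k(a^\top t^e_k-1)+\sum_{f\in E}\alpha_{k,f}(f^\top t^e_k-1).$$
Hence the point
$$\frac{\theta\alpha_ka+\sum_f\alpha_{k,f}f}{\theta\alpha_k+\sum_f\alpha_{k,f}}$$
lies in $G_*(t_k^e)$, and so tends to $e$. Because $e$ is a vertex of $G_*$, the total weight of the other points tends to $0$. The denominator is at most $1$, so $\theta\alpha_k+\sum_{f\ne e}\alpha_{k,f}\to0$, and therefore $g_k\to e$. Thus $(t^e_k)$ exposes $e$ in $G'$. By Lemma 1(a), $\sigma_{G'}$ is minimal.

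Finally, $(G')^\circ$ is contained in the $S$-free set $G_*^\circ$. The inclusion is strict, since for large $k$ the point $s_k/a^\top s_k$ lies in $G_*^\circ$ and violates $a'^\top r\le1$. □

*Proof of Theorem 1.* (ii)⇒(i). For a minimal $\rho$, the cone $V(\rho)_\infty$ is polyhedral. This is automatic if $q\le2$, and follows from Lemma 2(a) otherwise. Apply Proposition 1.

(i)⇒(iii). By Lemma 1(c), every CGF lies above a minimal one. By (i), the latter is $\mu_V$ for a maximal $V$.

(iii)⇒(ii). If (ii) fails, take $G'$ from Proposition 2, and choose $r_1,\dots,r_n$ such that
$$G'=\{d:d^\top r_j\le\sigma_{G'}(r_j),\ j=1,\dots,n\}.$$
Any CGF that is at most $\sigma_{G'}$ at every $r_j$ supports a subset of $G'$, hence equals $\sigma_{G'}$. It does not represent a maximal set, so (iii) fails. □

The polyhedrality assumption covers the usual models of integer programming. Recall that the *Helly number* $h(S)$ is the least $h$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ sets with the same property.

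If $h(S)$ is finite, every maximal $S$-free set is a polyhedron with at most $h(S)$ facets [A2013]. Moreover $h(\mathbb Z^p\times\mathbb R^l)=(l+1)2^p$ [AW2012]. Directly from the definition, finiteness of $h$ is preserved by intersection with a convex set, by affine images and by finite unions. Theorem 1 therefore applies to **every closed set that is a finite union of affine images of mixed-integer convex sets**, with no rationality assumption.

### 3.2 Unions of mixed-integer linear sets

Consider a closed set of the form
$$S=\bigcup_{i=1}^pS_i,\qquad S_i=P_i+\sum_{g\in I_i}\mathbb Z_+g+\sum_{g\in J_i}\mathbb R_+g, \tag{6}$$
where the $P_i$ are nonempty polytopes and $I_i,J_i\subset\mathbb R^q$ are finite. This includes finite unions of polyhedra, and finite unions of sets of mixed-integer points of rational polyhedra [JL1984].

We let the point $f$ to be cut off vary, so that $0\notin S-f$ replaces $0\notin S$. Put $C_i=\operatorname{cone}(I_i\cup J_i)$. For $u\in\bigcup_iC_i$, let $S[u]$ be the union of those $S_i$ for which $u\in C_i$.

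**Theorem 2.** *For a closed set (6), the set $S-f$ is regular for every $f\in\hat S\setminus S$ if and only if*
$$S\subset\operatorname{cl}\big(\operatorname{conv}S[u]+\mathbb Ru\big)\qquad\text{for all }u\in\textstyle\bigcup_iC_i. \tag{7}$$

*Proof.* Theorem 1 applies to each $S-f$. We also use a recurrence argument familiar from the theory of lattice-free sets. Write $u\in C_i$ as a nonnegative combination of the generators, and apply Dirichlet's simultaneous approximation theorem to the coefficients. This shows that for every $s\in S[u]$ there are $\tau_k\to+\infty$ and $s'_k\in S[u]$ with
$$s'_k-(s+\tau_ku)\to0. \tag{8}$$
In particular $u\in\hat S_\infty$.

Assume (7), and suppose that the margin condition fails at some $f\in\hat S\setminus S$. Translate so that $f=0$, and take $N,a,d_1,\dots,d_m,(s_k)$ as in (3), with $a^\top s\ge1$ on $S\cap N$. Here $m\ge1$ because $0\in\hat S$. We may assume that all $s_k$ lie in one $S_i$.

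Let $T(r)=(a^\top r,d_1^\top r,\dots,d_m^\top r)$. Dividing $T(s_k)$ by $\min_l(-d_l^\top s_k)$, we see that $(0,-1,\dots,-1)$ lies in the closure of $T(C_i)+\mathbb R^{m+1}_+$. This cone is polyhedral, hence closed. So some $u\in C_i$ has $a^\top u\le0$ and $d_l^\top u\le-1$ for all $l$.

For any $s\in S[u]$, the points $s_k'$ of (8) eventually lie in $N$, and so satisfy $a^\top s'_k\ge1$. This forces $a^\top u=0$ and $a^\top s\ge1$. By (7), $a^\top s\ge1$ on all of $S$, contradicting $0\in\hat S$.

Conversely, suppose that (7) fails for some $u$, necessarily nonzero. Separation gives $\bar s\in S$ and $a$ with $a^\top u=0$ and $a^\top(s-\bar s)\ge1$ on $S[u]$. Choose a polyhedral cone $K\subset\{r:u^\top r\ge0\}$ with $u\in\operatorname{int}K$, so narrow that $K\cap C_i=\{0\}$ whenever $u\notin C_i$. Put
$$f=\bar s+(\tau+1)u\in\hat S,\qquad N=\bar s+\tau u+\operatorname{int}K\ni f .$$
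There is $\gamma>0$ such that $\operatorname{dist}(r,C_i)\ge\gamma\|r\|$ whenever $r\in K$ and $u\notin C_i$. Points of $\tau u+K$ have norm at least $\tau\|u\|$. Hence, for large $\tau$, we have $S\cap N\subset S[u]$.

Consequently $a^\top(s-f)\ge1$ on $S\cap N$, and in particular $f\notin S$. Along a sequence (8), $a^\top s_k'$ stays bounded while $\operatorname{dist}(s'_k,\mathbb R^q\setminus N)\to+\infty$. So $S-f$ violates the margin condition. □

When all the cones $C_i$ coincide, $S[u]=S$ and (7) is trivial. This is the situation of [DW2010, BCCZ2010]. In general, an efficient test is unlikely to exist.

**Proposition 3.** *It is coNP-hard to decide whether a finite union of rational polyhedra, given by inequalities and not containing $0$, is regular.*

*Proof.* We reduce from the tautology problem for formulas in disjunctive normal form, whose terms we may assume nonempty and consistent. Identify the two literals of the $j$th variable with the vectors $\pm e_j$. Let $S$ be the union, over the terms $T$, of the polyhedra $\{r:v^\top r\ge1\text{ for all }v\in T\}$.

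If the formula is a tautology, every vector with nonzero coordinates has a positive multiple in $S$. Every CGF $\sigma_G$ is then nonnegative, so $0\in G$. By Lemma 2(c), $S$ is regular.

Otherwise, the false literals of a falsifying assignment meet every term. Take a minimal subset $D$ of them with this property, and fix $a\in D$. For $N=\{r:v^\top r<1,\ v\in D\setminus\{a\}\}$, we have $a^\top s\ge1$ on $S\cap N$. By minimality, some term meets $D$ only in $a$. Its polyhedron contains points $s_k$ with $a^\top s_k=1$ and $v^\top s_k=-k$ for all $v\in D\setminus\{a\}$. The margin condition fails, so $S$ is not regular by Theorem 1. □

## 4 Quadratic sets

Now let
$$S=\{r:Q(r)\le0\}\ne\emptyset,\qquad Q(r)=r^\top Ar+2b^\top r+c, \tag{9}$$
with $A$ symmetric and $c>0$. Maximal $S$-free sets for (9) were constructed in [MS2022] and characterized in [MPS2025, MPS2026]. They need not be polyhedra. The next theorem says when they account for all minimal CGFs.

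**Theorem 3 (Regular quadratic sets).** *Let $S$ be given by (9).*

*(i) If $A$ is positive semidefinite, $S$ is not regular.*

*(ii) If $A\neq0$ is negative semidefinite, $S$ is regular.*

*(iii) If $A$ is indefinite, $S$ is regular if and only if $b=0$ or $b\notin\operatorname{range}A$.*

*Proof.* Write $\langle r,r'\rangle=r^\top Ar'$. If $V$ is $S$-free, then $Q\ge0$ on $V$, so $\langle u,u\rangle\ge0$ on $V_\infty$.

(i) Here $S$ is convex, so some $a$ satisfies $a^\top s\ge1$ on $S$. The linear CGF $2a^\top r$ is minimal and represents a non-maximal half-space.

(ii) Every $S$-free $V$ has $V_\infty\subset\ker A$, which has empty interior. Apply Lemma 2(c).

(iii) After a linear change of variables, $r=(x,y,z)$ and $\langle r,r\rangle=\|x\|^2-\|y\|^2$, where the block $z$ may be absent. Since $Q$ has no local minimum, a closed convex neighborhood of $0$ is $S$-free if and only if $Q\ge0$ on it.

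**Sufficiency.** Suppose that $\sigma_G$ is minimal and that $V=G^\circ$ lies strictly inside an $S$-free set $W$. Put $K=V_\infty$, and take $a$ and $s_k=(x_k,y_k,z_k)$ from Lemma 2(c). The set $S$ contains a pair of opposite points, so $G\neq\{a\}$.

The function $Q$ is invariant along $\Lambda=\ker A\cap b^\perp$. Lemma 2(a), applied to $\operatorname{cl}(V+\Lambda)$, gives $\Lambda\subset K$, that is, $G\subset\Lambda^\perp$. By projecting, we may thus assume $s_k\in\Lambda^\perp$.

By (1), $\|s_k\|\to\infty$, and we may assume that $s_k/\|s_k\|$ tends to a unit vector $v\in K\cap\Lambda^\perp$. From $Q(s_k)\le0$ and $v\in K$, we get $\langle v,v\rangle=0$. Since $Q\ge0$ on $V+\mathbb R_+v$, it follows that
$$(Av)^\top r+b^\top v\ge0\qquad\text{for all }r\in V. \tag{10}$$
If $b=0$, then (10) and $0\in\operatorname{int}V$ give $Av=0$. Thus $v\in\Lambda$, a contradiction.

Now let $b\notin\operatorname{range}A$. We claim that for each unit vector $\beta$ in the $y$-space there is a unit vector $\Gamma(\beta)$ with
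$$n(\beta):=(-\Gamma(\beta),\beta,0)\in K^\circ=\operatorname{cone}G .$$
The argument is that of [MPS2025, Theorem 1.1]. The form $\langle u,u\rangle$ is positive on $\operatorname{int}K$, so $K$ can be separated from the convex cone $\{r:\|x\|\le\beta^\top y\}$. This gives $(-\gamma(\beta),\beta,0)\in K^\circ$ with $\|\gamma(\beta)\|\le1$. The sum of the vectors obtained for $\beta$ and $-\beta$ has the form $(-g,0,0)$, with $g\neq0$ because $K^\circ$ is pointed. Adding a suitable nonnegative multiple of this sum proves the claim.

Choose unit vectors $\beta_k$ with $\beta_k^\top y_k=\|y_k\|$, and write $n(\beta_k)=\lambda_kd_k$ with $d_k\in G$. The numbers $\lambda_k$ are positive and bounded away from $0$. Suppose that $\liminf\|d_k-a\|>0$. Then (1) gives
$$\|y_k\|-\|x_k\|\le n(\beta_k)^\top s_k\to-\infty,$$
so $\langle s_k,s_k\rangle/\|(x_k,y_k)\|\to+\infty$. Since $\langle s_k,s_k\rangle\le-2b^\top s_k$, we obtain $\|(x_k,y_k)\|=o(\|s_k\|)$ and $b^\top v\le0$. Thus $v\in\ker A$, and (10) gives $b^\top v=0$. Again $v\in\Lambda$, which is impossible.

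So a subsequence of $(d_k)$ tends to $a$, and therefore $a=(a_x,a_y,0)$ with $\|a_x\|=\|a_y\|$. As $b\notin\operatorname{range}A$, we can choose $\zeta$ so that $u=(-a_x,a_y,\zeta)$ satisfies $b^\top u=1$. Then
$$Q(r+tu)=Q(r)+2t\,(1-a^\top r).$$
Hence $\operatorname{cl}(V+\mathbb R_+u)$ is $S$-free, and Lemma 2(a) gives $u\in V_\infty\subset W_\infty$. But $a\notin W^\circ$, so some $r\in W$ has $a^\top r>1$. Then $Q$ becomes negative on $r+\mathbb R_+u\subset W$, a contradiction.

**Necessity.** Let $b=Ah\neq0$. After rotating the $x$-space, the $x$-component of $h$ is a nonnegative multiple of the first unit vector.

Let $\pi$ be the orthogonal projection onto the subspace $F$ of the coordinates $(x^1,y)$. Then $Q(\pi r)\le Q(r)$, so $\pi S=S\cap F$. A subset of $F$ is therefore admissible for $S$ exactly when it is admissible for $S\cap F$. Also, $\pi^{-1}$ maps $(S\cap F)$-free sets of $F$ to $S$-free sets. So it suffices to work in $F$, where
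$$r=(\xi,y),\qquad\langle r,r\rangle=\xi^2-\|y\|^2,\qquad Q(r)=\langle r,r\rangle+2\langle h,r\rangle+c .$$

Let $e=(1,0)$. Since $h\ne0$ and $\langle h,e\rangle\ge0$, there is $u_0=(1,\beta_0)$ with $\|\beta_0\|=1$ and $\langle h,u_0\rangle>0$. Put $p=-\varepsilon e$ and $\ell(u)=\langle h+p,u\rangle$, where $\varepsilon>0$ is so small that $Q(p)>\varepsilon^2$ and $\ell(u_0)>0$. We have
$$Q(p+u)=Q(p)+2\ell(u)+\langle u,u\rangle .$$
For $u=(\xi,y)$, it follows that $Q\ge0$ on $p+\mathbb R_+u$ if and only if
$$|\xi|\ge\varphi(u):=\Big(\|y\|^2+\frac{\max\{0,-\ell(u)\}^2}{Q(p)}\Big)^{1/2}.$$
The function $\varphi$ is sublinear, so $K=\{u:\xi\ge\varphi(u)\}$ is a closed convex cone. Since $\ell(e)\ge-\varepsilon$, we have $e\in\operatorname{int}K$. Therefore $V=p+K$ is $S$-free. It is the polar of the compact convex set $G=\{d\in K^\circ:d^\top p=1\}$.

*The CGF $\sigma_G$ is minimal.* Let $G'\subset G$ be admissible. Then $(G')^\circ=p+K'$, where $K'=(\operatorname{cone}G')^\circ\supset K$, and so $|\xi|\ge\varphi(u)$ on $K'$. If $K'$ had a point with $\xi<0$, the segment joining it to $e$ would meet $\{\xi=0\}$ in $\operatorname{int}K'$. This is incompatible with $|\xi|\ge\|y\|$ on $K'$. Hence $K'=K$. As $G$ and $G'$ lie in the hyperplane $d^\top p=1$, we conclude that $G'=G$.

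*The set $V$ is not maximal.* Let $w=u_0-\delta e$ with $\delta>0$ small; then $w\notin K$. We show that $Q\ge0$ on the closed convex set $p+K+[0,1]w$. For $u=(\xi,y)\in K$ and $t\in[0,1]$,
$$Q(p+u+tw)=Q(p+u)+2t\langle u,w\rangle+t\big(2\ell(w)+t\langle w,w\rangle\big).$$
As $\delta\to0$, the last bracket tends to $2\ell(u_0)>0$ uniformly in $t$. So we are done when $\langle u,w\rangle\ge0$.

Otherwise $\beta_0^\top y>(1-\delta)\xi$. Together with $\|y\|\le\xi$, this gives $\|u-\xi u_0\|\le\sqrt{2\delta}\,\xi$. For $\delta$ small enough, independently of $u$, we get
$$\ell(u)\ge\big(\ell(u_0)-\|\ell\|\sqrt{2\delta}\big)\xi\ge\delta\xi .$$
Since $\langle u,w\rangle\ge-\delta\xi$ and $\langle u,u\rangle\ge0$, we conclude that $Q(p+u)+2t\langle u,w\rangle\ge Q(p)>0$. □

When $A$ is indefinite, $\hat S=\mathbb R^q$. Conditions (H1) and (H2) then require $V_\infty$ to be a subspace, whereas Theorem 3 places no restriction on $V_\infty$. Our last example shows that Theorem 1 does not extend to all closed subsets of $\mathbb R^3$.

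*Example 3 (A bilinear constraint).* By Theorem 3(iii), the set
$$S=\{r\in\mathbb R^3:(r^1+1)(r^2+1)\le r^3-1\}$$
is regular. Yet it violates the margin condition: take $N=\{r:r^2>-1,\ r^3<1\}$, $a=(-1,0,0)$ and the points $(-2,k,-k)\in S$.

Now let $S'=S\cup\{(0,0,1)\}$. The CGF $\max\{-2r^1,-2r^2,r^3\}$ is minimal for $S'$, since its three linear forms are exposed by $(-2,k,-k)$, by $(k,-2,-k)$ and by the constant sequence $(0,0,1)$. The set it represents lies strictly inside the $S'$-free set $\{r:r^1\ge-1,\ r^2\ge-1,\ r^3\le1\}$. Thus $S'$ is not regular, although it differs from $S$ by one point and has the same closed convex hull. □
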